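# The Exact Convergence Rate of Double-Loop ASGARD on Polyhedral Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-loop ASGARD is an inexact augmented Lagrangian method with no stopping test. From one stage to the next, its inner iteration count grows, and its smoothness parameter shrinks, by a fixed factor $\omega>1$. Its known rate after $K$ iterations is $\mathcal O(1/K)$. We determine the rate of its Euclidean FISTA version on polyhedral problems, including degenerate linear programs. The iterates always converge to a saddle point, with error at most $\exp\big(-(\frac32-o(1))\ln^2K/\ln\omega\big)$. A problem with two variables attains this bound, including the constant $3/2$. The rate is linear for standard-form linear programs with generic costs. It is linear on every polyhedral problem if an arbitrarily small fixed fraction of the inner steps is taken without momentum. In these cases, accuracy $\varepsilon$ requires $\mathcal O(\ln\frac1\varepsilon)$ matrix-vector products and only $\mathcal O(\ln\ln\frac1\varepsilon)$ multiplier updates.

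## 1 Introduction

We consider the problem

$$P^\star:=\min_{x\in\mathbb R^p}\big\{f(x)+g(Ax)\big\},\tag{1}$$

where $f$ and $g$ are polyhedral convex functions and $A\in\mathbb R^{n\times p}$ is nonzero. Linear programming, basis pursuit, least absolute deviation regression and $\ell_1$-regularized support vector machines all have this form.

Tran-Dinh, Alacaoglu, Fercoq and Cevher [1] introduced a double-loop version of the smoothing method ASGARD [2]. Stage $s$ performs $m_s\asymp\omega^s$ accelerated steps on an augmented Lagrangian with smoothness parameter $\beta_s\asymp\omega^{-s}$. It then moves the dual center and restarts from the *auxiliary* sequence of the accelerated scheme. The whole schedule is fixed in advance.

The guarantee in [1] is $\mathcal O(1/K)$, and the complexity stated there for linear programming is $\mathcal O(1/\varepsilon)$. Yet the experiments in [1] on the four problem classes above show much faster convergence. Standard restart theory does not explain this, because it contracts the error by a constant factor per stage, and here only $\mathcal O(\ln K)$ stages occur. We therefore ask: *how fast does this fixed schedule actually converge on polyhedral problems?*

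**Contributions:** We answer this question as follows.

- **(a)** On every solvable polyhedral problem, the iterates converge at the rate $\exp\big(-(\frac32-o(1))\ln^2K/\ln\omega\big)$. No uniqueness or nondegeneracy is assumed, and the leading constant does not depend on the data.
- **(b)** This rate is attained on a fixed problem with two variables and a unique primal solution. In particular, the method does not always converge linearly.
- **(c)** Convergence is linear if the smoothed problems have unique minimizers, or if the limit is strictly complementary. A small change to the inner loop gives linear convergence without either condition and retains the general $\mathcal O(1/K)$ guarantee.

**Paper organization:** Section 2 recalls the algorithm and two tools. Section 3 states the results, and Section 4 relates them to earlier work. Section 5 contains the analysis. Three technical proofs are deferred to Section 6.

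## 2 Mathematical tools and double-loop ASGARD

**Notation:** Norms are Euclidean. We write $\delta_S$, $\mathrm{dist}_S$ and $\mathrm{proj}_S$ for the indicator of, distance to, and projection onto a set $S$. A closed convex cone $\mathcal G$ has polar $\mathcal G^\circ$, and Moreau's decomposition gives $z=\mathrm{proj}_{\mathcal G}z+\mathrm{proj}_{\mathcal G^\circ}z$. The positive constants $C,c$ may change from line to line, but do not depend on iteration counters.

### 2.1 Primal-dual formulation

The dual of (1) minimizes $D(y):=f^*(-A^\top y)+g^*(y)$.

**Assumption 2.1.** The functions $f$ and $g$ are proper, polyhedral and convex, and $P^\star$ is finite.

By linear programming duality, $\min D=-P^\star$, and the primal and dual solution sets $\mathcal X^\star$ and $\mathcal Y^\star$ are nonempty. The set of saddle points is $\mathcal Z^\star:=\mathcal X^\star\times\mathcal Y^\star$. We assume $\|A\|=1$, which amounts to rescaling $g$, $y$ and $\beta$.

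The smoothed objective with center $y$ is

$$\begin{aligned}P_\beta(x;y)&:=f(x)+\max_{y'}\big\{\langle Ax,y'\rangle-g^*(y')-\tfrac\beta2\|y'-y\|^2\big\}\\&\;=f(x)+\min_w\big\{g(Ax-w)+\langle y,w\rangle+\tfrac1{2\beta}\|w\|^2\big\}.\end{aligned}\tag{2}$$

The two optimizers are related by $w=\beta(y'-y)$.

### 2.2 The algorithm

We study Algorithm 2 of [1] with Euclidean distances and the FISTA inner loop [3], which [1] prescribes for constrained problems. Define

$$Y_s(x):=\mathrm{prox}_{g^*/\beta_s}\big(y^s+Ax/\beta_s\big),\qquad T_s(x):=\mathrm{prox}_{\beta_sf}\big(x-\beta_sA^\top Y_s(x)\big).\tag{3}$$

Thus $T_s$ is the unit-step proximal gradient map of $\beta_sP_{\beta_s}(\cdot\,;y^s)$, whose smooth part has a 1-Lipschitz gradient.

**Algorithm 1.** Choose $x^0$, $y^0$, $\beta_0>0$, $\omega>1$ and an integer $m_0\ge1$. For $s=0,1,\dots$:

1. Set $\bar x_0=\hat x_0=x^s$. For $k=0,\dots,m_s-1$, with $\tau_k:=2/(k+2)$, compute
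$$\tilde x_k=(1-\tau_k)\bar x_k+\tau_k\hat x_k,\quad \bar x_{k+1}=T_s(\tilde x_k),\quad \hat x_{k+1}=\hat x_k+\tau_k^{-1}(\bar x_{k+1}-\tilde x_k).\tag{4}$$
2. Output $\bar x^{s+1}:=\bar x_{m_s}$.
3. Set $y^{s+1}:=Y_s(\bar x^{s+1})$ and $x^{s+1}:=\hat x_{m_s}$.
4. Set $m_{s+1}:=\lfloor\omega(m_s+1)\rfloor$, and update $\beta_s$ by one of the two rules of [1]:
$$\beta_{s+1}:=\frac{\beta_s}\omega\qquad\text{or}\qquad\beta_{s+1}:=\frac{\beta_s(m_{s+1}+1)}{\omega\sqrt{m_{s+1}(m_{s+1}+3)}}.\tag{5}$$

As in the proofs of [1], the center is computed from $\bar x_{m_s}$ before the restart overwrites this point.

Let $K_s$ be the number of inner steps preceding stage $s$, and let $z^s:=(x^s,y^s)$. Under either rule,

$$m_s\asymp K_s\asymp\beta_s^{-1}\asymp\omega^s,\qquad \beta_{s+1}m_{s+1}=(1+\mathcal O(\omega^{-s}))\,\beta_sm_s.$$

With $v_k:=\bar x_k-\bar x_{k-1}$ and $\theta_k:=\frac{k-1}{k+2}$, the recursion (4) gives, for $k\ge1$,

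$$\bar x_k=(1-\tau_{k-1})\bar x_{k-1}+\tau_{k-1}\hat x_k,\qquad\hat x_k=\bar x_k+\tfrac{k-1}2v_k,\qquad\tilde x_k=\bar x_k+\theta_kv_k.\tag{6}$$

### 2.3 Two tools

We use Hoffman's bound [4]: for each matrix $B$ there is $H$ such that $\mathrm{dist}_{\{z':Bz'\le q\}}(z)\le H\|(Bz-q)_+\|$ for all $z$ and all $q$ for which the set is nonempty.

**Lemma 2.1.** *Let $\varphi$ be a proper polyhedral convex function with a nonempty set of minimizers $M$. There is $\sigma>0$ such that $\mathrm{prox}_{t\varphi}(z)=\mathrm{proj}_M(z)$ whenever $t>0$ and $\mathrm{dist}_M(z)\le t\sigma$.*

**Lemma 2.2.** *Let $\phi=\psi+h$, where $\psi$ is proper, closed and convex, and $h$ is convex with a 1-Lipschitz gradient. Let $T:=\mathrm{prox}_\psi\circ(\mathrm{id}-\nabla h)$.*

*(a) For $x^+=T(\tilde x)$, there is $r\in\partial\phi(x^+)$ such that, for all $x$,*

$$\phi(x^+)+\tfrac12\|x^+-x\|^2+\tfrac12\|r\|^2\le\phi(x)+\tfrac12\|\tilde x-x\|^2.\tag{7}$$

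*(b) Run (4) with $T$, and put $\Delta_k:=\phi(\bar x_k)-\inf\phi$. Suppose that $\mathrm{dist}_{\arg\min\phi}(\bar x_k)^2\le H\Delta_k$ for $j\le k\le m$, where $j,H\ge1$. Define $\gamma:=1/(2H)$ and $W_k:=(1+\gamma)\Delta_k+\frac12\|v_k\|^2$. Then*

$$W_{k+1}\le W_k-\gamma\Delta_k\quad(j\le k<m),\qquad\text{and}\qquad W_m\le(j/m)^6W_j\ \text{ if }j\ge18H.\tag{8}$$

## 3 Main results

### 3.1 The rate on all polyhedral problems

**Main idea:** The exact method of multipliers terminates finitely on (1), so the asymptotic rate is governed by the inner error. Inside a flat set of minimizers, FISTA coasts with a speed that decays like $k^{-3}$. If it reaches the boundary of that set just as the stage ends, a residual of this order remains. We show that restarting from $\hat x$ confines this motion to the scale of the current dual error. Each stage therefore gains a factor of about $m_s^{-3}$.

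**Theorem 3.1.** *Under Assumption 2.1, the sequences $(x^s,y^s)$ and $(\bar x^s,y^s)$ of Algorithm 1 converge to the same point $(x^\infty,y^\infty)\in\mathcal Z^\star$, and*

$$E_s:=\|\bar x^s-x^\infty\|+\|y^s-y^\infty\|\le\exp\Big(-\frac{3\ln^2K_s}{2\ln\omega}+\mathcal O(\ln K_s\ln\ln K_s)\Big).\tag{9}$$

We add three comments.

- The bound also holds for every primal inner iterate of stage $s$.
- For $g=\delta_{b+\mathcal K}$, both $|f(\bar x^s)-P^\star|$ and $\mathrm{dist}_{\mathcal K}(A\bar x^s-b)$ are $\mathcal O(E_s)$, since $f$ is Lipschitz on its domain.
- Polyhedrality matters. For $f(x)=x^2/2$, $g=\delta_{\{0\}}$ and $A=1$, one finds $y^{s+1}=\beta_sy^s/(1+\beta_s)$. The constant $3/2$ then drops to $1/2$, so this strongly convex problem is solved more slowly than every linear program.

### 3.2 A matching lower bound

Consider the linear feasibility problem given by $f=0$, $g=\delta_{\mathcal K}$ and

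$$A=\begin{pmatrix}0&0\\\sqrt3/2&0\\0&1\end{pmatrix},\qquad\mathcal K=\{q\in\mathbb R^3:\ q_1\le\sqrt8\,q_2\le2q_1,\ q_3=0\}.\tag{10}$$

Its only solution is $x^\star=0$.

**Theorem 3.2.** *Fix $\omega>1$, $\beta_0>0$ and either rule in (5). For every sufficiently large $m_0$, there is a starting point from which Algorithm 1, applied to (10), satisfies*

$$\|\bar x^s-x^\star\|=\exp\Big(-\big(\tfrac32+o(1)\big)\frac{\ln^2K_s}{\ln\omega}\Big).$$

*The same holds if $g$ is the $\ell_1$-distance to $\mathcal K$, which is Lipschitz continuous.*

### 3.3 Linear convergence

Fix $\alpha>0$. The *tail variant* of Algorithm 1 replaces Step 2 by

$$\bar x^{s+1}:=T_s^{\lceil\alpha m_s\rceil}(\bar x_{m_s}).$$

That is, it appends $\lceil\alpha m_s\rceil$ steps without momentum, which are counted in $K_s$. The restart point remains $\hat x_{m_s}$.

**Theorem 3.3.** *Under Assumption 2.1, the iterates converge to a saddle point with $E_s\le Ce^{-cK_s}$ in each of the following cases.*

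- *(a) For all large $s$, the function $P_{\beta_s}(\cdot\,;y^s)$ has a unique minimizer.*
- *(b) The limit is strictly complementary: $x^\infty\in\mathrm{ri}\,\partial f^*(-A^\top y^\infty)$ and $y^\infty\in\mathrm{ri}\,\partial g(Ax^\infty)$.*
- *(c) The tail variant is used, with any $\alpha>0$.*

*For general closed convex $f$ and $g$ admitting a saddle point, the tail variant retains the $\mathcal O(1/K_s)$ guarantees of [1].*

Since $K_s\asymp\omega^s$, accuracy $\varepsilon$ is reached in these cases after $\mathcal O(\ln\frac1\varepsilon)$ inner steps and $\mathcal O(\ln\ln\frac1\varepsilon)$ center updates.

### 3.4 Application to linear programming

A *circuit* of $A$ is a nonzero vector of $\ker A$ with minimal support. Up to scaling, there are finitely many circuits.

**Corollary 3.1.** *Suppose that $\min\{\mathbf c^\top x:Ax=b,\ x\ge0\}$ is solvable, and that $\mathbf c^\top d\neq0$ for every circuit $d$ of $A$. Then Algorithm 1 converges linearly from every starting point.*

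*Proof.* Two minimizers $x\ne x'$ of a smoothed problem have the same image under $A$, by strict convexity of the quadratic penalty. They thus share the reduced cost $\mathbf c+A^\top Y_s(x)$, which vanishes on both supports. The support of $x-x'$ contains the support of a circuit $d$. Hence $\mathbf c^\top d=(\mathbf c+A^\top Y_s(x))^\top d=0$, a contradiction. Apply Theorem 3.3(a). ∎

The hypothesis excludes finitely many hyperplanes of costs and allows any primal degeneracy. Theorem 3.3(a) also covers feasible basis pursuit with columns in general position, because its smoothed problems are Lasso problems with unique solutions [5].

## 4 Further discussion and comparison with previous work

To our knowledge, the best previous rate for Algorithm 1 on linear programs is the $\mathcal O(1/K)$ bound of [1]. Recent analyses of inexact augmented Lagrangian methods [6, 7] give $\mathcal O(1/\varepsilon)$ complexity, up to logarithms, for general convex problems. Burns and Liang [6] also restart from the auxiliary sequence, and interpret each epoch as an inexact proximal step.

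Finite termination of the exact method is classical [8], and Lemma 2.1 is the weak sharp minimum argument of Ferris [9]. The following table lists other methods with fast rates on polyhedral problems.

| Method | Rate on polyhedral problems | Control of the inner loop |
|---|---|---|
| Semismooth Newton ALM [10] | Superlinear in outer steps | Accuracy tests |
| Homotopy smoothing [11] | Linear, for Lipschitz $g$ | Error bound constant or gap test |
| Restarted PDHG [12, 13, 14] | Linear | Regularity constant or restart test |
| Algorithm 1, as analyzed in [1] | $\mathcal O(1/K)$ | Fixed schedule |
| Algorithm 1, this paper | Exact rate (9); generically linear | Fixed schedule |
| Tail variant, this paper | Linear | Fixed schedule |

Plain PDHG also converges linearly on linear programs. However, it updates the multiplier at every step, and its general last-iterate rate is $\mathcal O(1/\sqrt K)$; see [13].

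Several ingredients come from earlier work. Lemma 5.1 is essentially the stability estimate of [1]. Liu, Wang and Liu [15] proved a $k^{-6}$ rate for FISTA under an error bound, with step size below $1/L$. Lemma 2.2(b) is a finite-horizon version at step size $1/L$. Linear convergence of unrestarted FISTA under strong convexity is due to [16, 17]. Local reductions of polyhedral iterations are common in identification theory [18]. The new steps are the contraction in Lemma 5.2, the confinement in Lemma 5.3, and the construction behind Theorem 3.2.

Our rates are asymptotic, and we do not claim to improve the dependence on condition numbers obtained in [12, 14]. The upper bounds do not cover the Bregman or APG inner loops of [1].

## 5 Convergence analysis: the proofs of Theorems 3.1–3.3

Within a stage, we write $\beta,m,y$ for $\beta_s,m_s,y^s$.

### 5.1 The proof of Theorem 3.1

Let $\phi:=\beta P_\beta(\cdot\,;y)$ and $\Delta_k:=\phi(\bar x_k)-\inf\phi$. The first lemma does not use polyhedrality.

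**Lemma 5.1 (Stability).** *Let $z^\star=(x^\star,y^\star)\in\mathcal Z^\star$ and $R:=\|z^s-z^\star\|$. From stage $s$ on, all primal iterates stay within $CR$ of $x^\star$, and all centers stay within $CR$ of $y^\star$. In stage $s$, we have $\Delta_k+\|v_k\|^2\le CR^2/k^2$ for $k\geq1$. The constant $C$ does not depend on $z^\star$.*

*Proof.* Put $\ell:=\beta P^\star-\frac{\beta^2}2\|y-y^\star\|^2$. We have $f(x)+\langle Ax,y^\star\rangle-g^*(y^\star)\ge P^\star$ for all $x$. Strong concavity of the maximization in (2) then gives

$$\phi(x)-\ell\ge\tfrac{\beta^2}2\|Y_s(x)-y^\star\|^2\ge0.$$

Moreover, $\phi(x^\star)\le\beta P^\star$. Apply (7) with $\tilde x=\tilde x_k$ and $x=(1-\tau_k)\bar x_k+\tau_kx^\star$. By convexity,

$$\frac{\phi(\bar x_{k+1})-\ell}{\tau_k^2}+\frac12\|\hat x_{k+1}-x^\star\|^2\le\frac{1-\tau_k}{\tau_k^2}\big(\phi(\bar x_k)-\ell\big)+\frac12\|\hat x_k-x^\star\|^2+\frac{\beta^2}{2\tau_k}\|y-y^\star\|^2.$$

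The first term on the right is absent for $k=0$. Since $(1-\tau_k)\tau_k^{-2}\le\tau_{k-1}^{-2}$, summation yields, for $1\le k\le m$,

$$\tfrac{(k+1)^2}2\big(\phi(\bar x_k)-\ell\big)+\|\hat x_k-x^\star\|^2\le V_s:=\|x^s-x^\star\|^2+\tfrac{m(m+3)\beta^2}4\|y^s-y^\star\|^2.\tag{11}$$

For $k=m$, this implies

$$\|x^{s+1}-x^\star\|^2+\tfrac{(m+1)^2\beta^2}4\|y^{s+1}-y^\star\|^2\le V_s.$$

Thus $V_{s+1}\le(1+\mathcal O(\omega^{-s}))V_s$, and $V_s\asymp\|z^s-z^\star\|^2$. This bounds all later centers and all later $\hat x_k$. The points $\bar x_k$ and $\tilde x_k$ are convex combinations of the $\hat x_i$. The last claim follows from (11), $\ell\le\inf\phi$ and $v_k=\tau_{k-1}(\hat x_k-\bar x_{k-1})$. ∎

**Lemma 5.2 (Contraction).** *For large $s$, the distance $R_s:=\mathrm{dist}_{\mathcal Z^\star}(z^s)$ satisfies $R_{s+1}\le Cm_s^{-1/2}R_s$.*

*Proof.* Let $y^+:=\mathrm{proj}_{\mathcal Y^\star}(y)$ and $w^+:=\beta(y^+-y)$. By Lemma 5.1, $y$, $y^+$ and $R_s$ are bounded. For large $s$, Lemma 2.1 gives $y^+=\mathrm{prox}_{D/\beta}(y)$, so $y^+$ minimizes $D+\langle w^+,\cdot\rangle$. Define

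$$\Gamma(x,w):=f(x)+g(Ax-w)+\langle y^+,w\rangle-P^\star.$$

The Fenchel–Young inequality gives $\Gamma\ge0$. By linear programming duality, $\min_x\{f(x)+g(Ax-w^+)\}$ is attained and equals $P^\star-\langle y^+,w^+\rangle$. Hence $\Gamma(\cdot,w^+)$ has a zero.

Completing the square in (2), with $w=\beta(Y_s(x)-y)$, we obtain

$$\Delta:=\phi(x)-\min\phi=\beta\,\Gamma(x,w)+\tfrac12\|w-w^+\|^2,\qquad w-w^+=\beta(Y_s(x)-y^+).\tag{12}$$

The sets $Q(w,t):=\{x:f(x)+g(Ax-w)\le t\}$ are slices of one fixed polyhedron. We have

$$\arg\min\phi=Q(w^+,P^\star-\langle y^+,w^+\rangle),\qquad\mathcal X^\star=Q(0,P^\star).$$

Any $x\in\mathrm{dom}f$ belongs to $Q(w,P^\star+\Gamma(x,w)-\langle y^+,w\rangle)$. Hoffman's bound, (12) and $\|w^+\|\le\beta R_s$ therefore give

$$\mathrm{dist}_{\arg\min\phi}(x)\le C\big(\sqrt\Delta+\Delta/\beta\big),\qquad\mathrm{dist}_{\mathcal X^\star}(x)\le C\big(\beta R_s+\sqrt\Delta+\Delta/\beta\big).\tag{13}$$

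Take $j:=\lceil m^{3/4}\rceil$, and apply Lemma 5.1 with $z^\star=\mathrm{proj}_{\mathcal Z^\star}(z^s)$. For $k\ge j$, it gives $\Delta_k/\beta^2\le Cm^{1/2}$. By (13), Lemma 2.2(b) applies with $H=Cm^{1/2}$, and $j\ge18H$ for large $s$. Consequently,

$$W_m\le C(j/m)^6R_s^2/j^2\le CR_s^2m^{-3}.$$

Now (12), (6) and (13) give, respectively,

$$\|y^{s+1}-y^+\|\le CR_sm^{-1/2},\quad\|x^{s+1}-\bar x_m\|\le CR_sm^{-1/2},\quad\mathrm{dist}_{\mathcal X^\star}(\bar x_m)\le CR_sm^{-1}.$$

These estimates prove the claim. ∎

It follows that $R_s=o(\beta_s)$. By Lemma 5.1, $\|z^i-z^s\|\le CR_s$ for $i\ge s$. Thus $z^s$ converges to some $(x^\infty,y^\infty)\in\mathcal Z^\star$, and all primal iterates of stage $s$ lie within $o(\beta_s)$ of $x^\infty$.

**Reduction to cones:** The polyhedral functions

$$f_0(x):=f(x^\infty+x)+\langle A^\top y^\infty,x\rangle,\qquad g_0(y):=g^*(y^\infty+y)-\langle Ax^\infty,y\rangle$$

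are minimized at $0$. Let $\mathcal F$ and $\mathcal G$ be the polyhedral cones generated by their sets of minimizers. Each set coincides with its cone near $0$.

From now on, we measure all iterates from $(x^\infty,y^\infty)$ and put $u^s:=\beta_sy^s$. In these coordinates, (3) holds with $f_0,g_0$ in place of $f,g^*$. By Lemma 2.1, there is $\sigma>0$ such that, for large $s$ and $\|x\|\le\sigma\beta_s$,

$$\beta_sY_s(x)=\mathrm{proj}_{\mathcal G}(Ax+u^s),\qquad T_s(x)=\mathrm{proj}_{\mathcal F}\big(x-A^\top\mathrm{proj}_{\mathcal G}(Ax+u^s)\big).\tag{14}$$

Every late stage is therefore FISTA applied to $\phi_{u^s}$, where

$$\phi_u(x):=\delta_{\mathcal F}(x)+\tfrac12\mathrm{dist}_{\mathcal G^\circ}(Ax+u)^2.$$

The zero set of $\phi_u$ is $X_u:=\{x\in\mathcal F:Ax+u\in\mathcal G^\circ\}$. In particular, $X_0$ is a cone.

**Lemma 5.3 (Confinement).** *For large $s$, the set $X_{u^s}$ is nonempty, and all $\bar x_k$ of stage $s$ lie in $X_0^\circ$.*

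*Proof.* By (14) and Moreau's decomposition, $y^s-y^{s+1}$ belongs to the closed convex cone $\mathcal G^\circ-A\mathcal F$. Summing over all later stages and using $y^s\to0$ gives $y^s\in\mathcal G^\circ-A\mathcal F$. The same then holds for $u^s$, which means that $X_{u^s}\ne\emptyset$.

Similarly,

$$\hat x_k-\hat x_{k+1}=\tau_k^{-1}(\tilde x_k-\bar x_{k+1})\in A^\top\mathcal G+\mathcal F^\circ\subseteq X_0^\circ.$$

Each stage starts from the last auxiliary point of the preceding stage. These differences therefore telescope across stages, and the auxiliary points tend to $0$. Hence $\hat x_k\in X_0^\circ$, and $\bar x_k\in X_0^\circ$ by (6). ∎

Whenever $X_u\ne\emptyset$, Hoffman's bound gives $\mathrm{dist}_{X_u}(x)^2\le H\phi_u(x)$, with $H\ge1$ independent of $u$. Below, $\Delta_k$, $\gamma$ and $W_k$ refer to $\phi_u$ and this $H$.

**Lemma 5.4 (One stage).** *Run (4) on $\phi_u$ from $x$. Assume that $X_u\ne\emptyset$ and $\bar x_k\in X_0^\circ$ for $1\le k\le m$. Then, with constants depending only on $A$, $\mathcal F$ and $\mathcal G$,*

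$$\|\bar x_k\|\le C\big(\sqrt{\Delta_k}+\|u\|\big),\qquad\sqrt{W_k}\le C\big(e^{-ck}\|x\|+\|u\|\big).\tag{15}$$

*If all $\bar x_k$, $k\geq1$, have the same projection onto $X_u$, then $\sqrt{W_k}\le Ce^{-ck}(\|x\|+\|u\|)$.*

*Proof.* Since $\bar x_k\in X_0^\circ\cap\mathcal F$,

$$\|\bar x_k\|=\mathrm{dist}_{X_0}(\bar x_k)\le C\,\mathrm{dist}_{\mathcal G^\circ}(A\bar x_k)\le C\big(\sqrt{\Delta_k}+\|u\|\big).$$

It follows that $W_{k+2}\le W_{k+1}\le C_1(\Delta_k+\Delta_{k+1}+\|u\|^2)$ for some $C_1$. On the other hand, (8) gives $W_{k+2}\le W_k-\gamma(\Delta_k+\Delta_{k+1})$. Combining these inequalities,

$$(1+\gamma/C_1)W_{k+2}\le W_k+\gamma\|u\|^2.$$

Together with $W_2\le W_1\le C(\|x\|^2+\|u\|^2)$, this proves (15).

If the projections coincide, then $\|v_{k+1}\|^2\le2H(\Delta_k+\Delta_{k+1})$. The same argument then applies without the term $\|u\|^2$ in the recursion. ∎

We can now finish the proof of Theorem 3.1. From (14), (6) and (15),

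$$\|u^{s+1}\|\le\sqrt{2W_m},\qquad\|x^{s+1}\|\le C\big(\|u^s\|+m\sqrt{W_m}\big).\tag{16}$$

Set $N_s:=\|u^s\|+m_s^{-3}\|x^s\|$, and take $j:=\lceil(3/c)\ln m\rceil$ with $c$ from (15). For large $s$, (8) and (15) give $\sqrt{W_m}\le C(\ln m)^3m^{-3}N_s$. Hence

$$N_{s+1}\le C(\ln m_s)^3m_s^{-3}N_s.$$

Since $\ln m_s=s\ln\omega+\mathcal O(1)$, we obtain

$$N_s\le\exp\big(-\tfrac32s^2\ln\omega+\mathcal O(s\ln s)\big).$$

Finally, $\|z^s\|\le Cm_s^3N_s$. By Lemma 5.1, $E_{s+1}$ and the errors of all primal iterates of stage $s$ are at most $C\|z^s\|$. Substituting $s=\ln K_s/\ln\omega+\mathcal O(1)$ proves (9). ∎

### 5.2 The proof of Theorem 3.2

For (10), the formulas (14) hold globally, with $\mathcal F=\mathbb R^2$, $\mathcal G=\mathcal K^\circ$ and $X_0=\{0\}$. Let $\nu:=\frac{\sqrt3}2(\sqrt8,-8,0)$. Suppose that a stage starts from

$$x^s=U(\lambda,0),\qquad u^s=U\nu,\qquad U>0.$$

For $x=U(\xi,0)$, we have $Ax+u^s=\frac{\sqrt3}2U(\sqrt8,\xi-8,0)$. The cone $\mathcal K$ is generated by $(\sqrt8,1,0)$ and $(\sqrt2,1,0)$. Moreau's decomposition gives the middle column below, and hence $T_s(x)=U(S(\xi),0)$ with $S$ as in the last column.

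| Range | $\mathrm{proj}_{\mathcal K^\circ}(\sqrt8,\xi-8,0)$ | $S(\xi)$ |
|---|---|---|
| $\xi\le0$ | $(\sqrt8,\xi-8,0)$ | $\xi/4+6$ |
| $0\le\xi\le9$ | $(1-\xi/9)(\sqrt8,-8,0)$ | $\xi/3+6$ |
| $\xi\in I:=[9,10]$ | $0$ | $\xi$ |
| $\xi\ge10$ | $\frac{\xi-10}3(-\sqrt2,2,0)$ | $\xi/2+5$ |

Thus $\bar x_k=U(\xi_k,0)$, where

$$\xi_0=\tilde\xi_0=\lambda,\qquad\xi_{k+1}=S(\tilde\xi_k),\qquad\tilde\xi_k=\xi_k+\theta_k(\xi_k-\xi_{k-1})\quad(k\ge1).\tag{17}$$

Lemmas 2.2 and 5.4 apply to (17), with $U=1$ and $X_\nu=I\times\{0\}$. The next lemma, proved in Section 6.3, produces an overshoot at the last step of a stage.

**Lemma 5.5.** *There is a positive function $\epsilon(m)\to0$, with $m^{\epsilon(m)}\to\infty$, having the following property. For all large $m$, the interval $\Lambda_m:=[m^{3+\epsilon(m)},m^{3+2\epsilon(m)}]$ contains a value of $\lambda$ for which $\xi_m>10$, and a value for which $\xi_m\le9-1/(2m^3)$.*

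For $\lambda\in\Lambda_m$, apply (8) and (15) with $j=\lceil(4/c)\ln m\rceil$. This gives $\sqrt{W_m}\le C(\ln m)^3m^{-3}$. Therefore, for large $m$, both $\xi_m$ and $\hat\xi_m:=\xi_m+\frac{m-1}2(\xi_m-\xi_{m-1})$ lie in $[8,11]$. Define the continuous function

$$\Psi_s(\lambda):=\frac{\beta_{s+1}}{\beta_s}\cdot\frac{9-\xi_m}{9\hat\xi_m},\qquad\lambda\in\Lambda_m,\quad m=m_s.$$

If $\Psi_s(\lambda)>0$, the second row of the table shows that the next stage starts in the same form, with

$$\lambda'=1/\Psi_s(\lambda),\qquad U'=U\hat\xi_m/\lambda'.$$

By Lemma 5.5, $\Psi_s$ takes a negative value and a value at least $c\,m_s^{-3}$, where $c$ depends only on $\omega$. If $m_0$ is large, every $\lambda'\in\Lambda_{m_{s+1}}$ satisfies $1/\lambda'\le c\,m_s^{-3}$, for every $s$. By the intermediate value theorem, each such $\lambda'$ is the successor of some $\lambda\in\Lambda_{m_s}$.

Consider the set of $\lambda_0\in\Lambda_{m_0}$ whose successors satisfy $\lambda_i\in\Lambda_{m_i}$ for all $i\le s$. These sets are nonempty, compact and nested. Choose $\lambda_0$ in their intersection, and start from

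$$x^0=U_0(\lambda_0,0),\qquad y^0=U_0\nu/\beta_0,\qquad U_0>0.$$

Then $U_{s+1}/U_s=m_s^{-3+o(1)}$, and so $\ln U_s=-(\frac32+o(1))s^2\ln\omega$. Since $8U_s\le\|\bar x^{s+1}\|\le11U_s$, the asserted rate follows.

If $g$ is the $\ell_1$-distance to $\mathcal K$, then $g^*$ is the indicator of $\mathcal K^\circ\cap[-1,1]^3$. Along the run just constructed, the arguments $y^s+Ax/\beta_s$ in (3) are bounded by $CU_0$, by Lemma 5.1 and the decay of $U_s$. For small $U_0$, the two choices of $g$ therefore generate the same iterates. ∎

### 5.3 The proof of Theorem 3.3

It suffices to show that $\|u^{s+1}\|\le Ce^{-cm_s}$. Indeed, (15) and (16) give $\|x^{s+1}\|\le Cm_s(\|u^s\|+e^{-cm_s})$. Since $y^s=u^s/\beta_s$ and $m_s\asymp K_s$, Lemma 5.1 then yields $E_s\le Ce^{-cK_s}$.

**Case (a).** By Hoffman's bound, $X_{u^s}$ contains a point of norm at most $C\|u^s\|=o(\beta_s)$. By (14), each point of $X_{u^s}$ of norm at most $\sigma\beta_s$ is a fixed point of $T_s$. It thus corresponds to a minimizer of the smoothed problem. Since $X_{u^s}$ is convex, it must be a singleton. The last part of Lemma 5.4 and (16) give the required bound.

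**Case (b).** The sets of minimizers of $f_0$ and $g_0$ are $\partial f^*(-A^\top y^\infty)-x^\infty$ and $\partial g(Ax^\infty)-y^\infty$. The hypothesis therefore makes $\mathcal F$, $\mathcal G$ and $X_0$ subspaces. We can write $X_{u^s}=x'+X_0$ with $x'\perp X_0$. By Lemma 5.3, every $\bar x_k$ is orthogonal to $X_0$, so its projection onto $X_{u^s}$ is $x'$. We conclude as in case (a).

**Case (c).** By (7), the additional steps do not increase $\phi$. Lemmas 5.1 and 5.2 control $y^{s+1}$ only through an upper bound on $\phi(\bar x^{s+1})$, so these estimates remain valid.

The map $T_s$ is nonexpansive, and

$$\|T_s(x^\star)-x^\star\|\le\beta\|Y_s(x^\star)-y^\star\|\le\beta\|y^s-y^\star\|.$$

Since $\beta\lceil\alpha m\rceil$ is bounded, the additional iterates also obey the distance bound of Lemma 5.1. Thus (14), Lemma 5.3 and the second estimate in (16) remain valid.

For $x^+=T_s(x)$ in the conic model, convexity and the error bound give $\|r\|^2\ge\phi_{u^s}(x^+)/H$ in (7). Taking $\tilde x=x$ there yields $(1+\gamma)\phi_{u^s}(x^+)\le\phi_{u^s}(x)$. Therefore

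$$\|u^{s+1}\|^2\le2\phi_{u^s}(\bar x^{s+1})\le2(1+\gamma)^{-\alpha m}\Delta_m\le Ce^{-cm_s}.$$

Finally, for general convex problems with a saddle point, (11) and the monotonicity of the additional steps give bounded centers and

$$P_{\beta_s}(\bar x^{s+1};y^s)-P^\star\le\mathcal O(1/K_{s+1}).$$

These are the two estimates from which [1] derives its objective and feasibility bounds. ∎

## 6 Appendix: the proofs of technical results

### 6.1 The proof of Lemma 2.1

Hoffman's bound gives $\varphi-\min\varphi\ge\sigma\,\mathrm{dist}_M$ for some $\sigma>0$. Let $z^+:=\mathrm{proj}_M(z)$. For every $z'$,

$$\langle z-z^+,z'-z^+\rangle\le\|z-z^+\|\,\mathrm{dist}_M(z')\le t\big(\varphi(z')-\varphi(z^+)\big).$$

Thus $z-z^+\in t\,\partial\varphi(z^+)$. ∎

### 6.2 The proof of Lemma 2.2

(a) The function $\chi:=\frac12\|\cdot\|^2-h$ is convex with a 1-Lipschitz gradient. Since $\nabla\chi(\tilde x)-x^+\in\partial\psi(x^+)$, the vector $r:=\nabla\chi(\tilde x)-\nabla\chi(x^+)$ belongs to $\partial\phi(x^+)$. By [19, Theorem 2.1.5],

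$$\chi(x^+)\ge\chi(\tilde x)+\langle\nabla\chi(\tilde x),x^+-\tilde x\rangle+\tfrac12\|r\|^2.$$

Equivalently,

$$h(x^+)\le h(\tilde x)+\langle\nabla h(\tilde x),x^+-\tilde x\rangle+\tfrac12\|x^+-\tilde x\|^2-\tfrac12\|r\|^2.$$

Adding the subgradient inequalities for $h$ at $\tilde x$ and for $\psi$ at $x^+$, both evaluated at $x$, gives (7).

(b) Convexity and the error bound imply $\Delta_{k+1}\le\|r\|\sqrt{H\Delta_{k+1}}$. Hence (7), with $\tilde x=\tilde x_k$ and $x=\bar x_k$, gives

$$W_{k+1}\le\Delta_k+\tfrac12\theta_k^2\|v_k\|^2.$$

This proves the first estimate in (8). If $k\ge18H$, then $\theta_k^2\ge1-\frac1{3H}\ge\frac1{1+\gamma}$, and so $W_{k+1}\le\theta_k^2W_k$. It remains to note that

$$\prod_{k=j}^{m-1}\theta_k=\frac{j^3-j}{m^3-m}\le(j/m)^3.\qquad∎$$

### 6.3 The proof of Lemma 5.5

Let $\lambda>10$, continue (17) for all $k$, and write $v_k=\xi_k-\xi_{k-1}$. Then $\xi_2>10$, $v_1,v_2<0$, and

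$$v_{k+1}=\theta_kv_k+\big(S(\tilde\xi_k)-\tilde\xi_k\big).\tag{18}$$

The term in parentheses is positive, zero or negative according as $\xi_{k+1}$ lies to the left of, in, or to the right of $I$. Its modulus is at most $3\,\mathrm{dist}_I(\xi_{k+1})$.

**Step 1: Turns.** If $v_k=0>v_{k-1}$, then (18) gives $\xi_k<9$, and then $v_{k+1}>0$. If $v_k=0<v_{k-1}$, it gives $\xi_k>10$ and $v_{k+1}<0$. By induction, every zero of $(v_k)$ lies between terms of opposite signs.

Call $k$ a *left turn* if $v_k\le0<v_{k+1}$, and a *right turn* if $v_k\ge0>v_{k+1}$. The two types alternate. By (18), $\xi_{k+1}<9$ at a left turn and $\xi_{k+1}>10$ at a right turn.

Let $n_m^-(\lambda)$ and $n_m^+(\lambda)$ count the left and right turns with $1\le k<m$. Each $v_k$ is continuous in $\lambda$. Hence $n_m^-$ is locally constant except where $v_m=0>v_{m-1}$. Likewise, $n_m^+$ is locally constant except where $v_m=0<v_{m-1}$, and at such points $\xi_m>10$.

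**Step 2: Depth of a final left turn.** Let $m\ge6$ and $v_m=0>v_{m-1}$. We claim that $d:=9-\xi_m\ge1/(2m^3)$. We may assume $d<1/3$.

Since $\xi_{m-1}=\xi_m=9-d$, we have $\tilde\xi_{m-2}=\tilde\xi_{m-1}=9-3d$. Thus $\theta_{m-1}v_{m-1}=-2d$. As $\theta_{m-2},\theta_{m-1}\in[\frac12,1)$, it follows that

$$9<\xi_{m-2}\le9+3d,\qquad-12d\le v_{m-2}<0.$$

Let $i\ge2$ be the last index before $m-2$ with $\xi_i\notin I$. For $i<k\le m-2$, (18) reduces to $v_k=\theta_{k-1}v_{k-1}$, so $(k^3-k)v_k$ is constant on this range. These velocities are negative, which forces $\xi_i>10$. Consequently,

$$1-3d<\sum_{k=i+1}^{m-2}|v_k|\le12\,d\,m^3\sum_{k\ge3}\frac1{k^3-k}=d\,m^3.$$

This proves the claim.

**Step 3: Counting turns.** We show that

$$n_m^\pm(\lambda)=(1+o(1))\log_{32}\lambda\qquad\text{as }\lambda\to\infty,\text{ uniformly in }m\ge\lambda^{1/4}.\tag{19}$$

Let $S_\infty(t):=t/2$ for $t\ge0$ and $S_\infty(t):=t/4$ for $t\le0$. Then $|S-S_\infty|\le6$. Starting from $(-a,b)$ with $a,b\ge0$, the limiting recursion $\pi_{k+1}=S_\infty(2\pi_k-\pi_{k-1})$ produces

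$$-a,\quad b,\quad b+\frac a2,\quad\frac{a+b}2,\quad\frac a4,\quad-\frac b8,\quad-\frac{a+b}{16},\quad-\frac a{32},\quad\frac b{32}.$$

As $a$ and $b$ vary, the first seven consecutive pairs cover the plane. Every solution therefore satisfies $\pi_{k+7}=\pi_k/32$. The successive differences in one period are

$$a+b,\quad\frac a2,\quad-\frac b2,\quad-\frac{a+2b}4,\quad-\frac{2a+b}8,\quad\frac{b-a}{16},\quad\frac{a+2b}{32}.$$

If $a+b>0$, there is exactly one left turn per period, and this persists under small perturbations.

Put $\mu_k:=|\xi_{k-1}|+|\xi_k|$ and fix an integer $J\ge1$. There is an integer $B\ge2$ such that, whenever $k\ge B$ and $\mu_k\ge B$:

- the ratio $\mu_{k+7J}/\mu_k$ lies in $[\frac12\cdot32^{-J},\,2\cdot32^{-J}]$;
- the range $[k,k+7J)$ contains between $J-1$ and $J+1$ left turns.

Otherwise, we could divide a sequence of counterexamples by $\mu_k$ and extract a nonzero solution of the limiting recursion, contradicting the preceding calculation.

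As $\lambda\to\infty$, the ratios $\xi_k/\lambda$ converge to the solution of (17) with $S_\infty$ in place of $S$ and initial value $1$. This solution starts with $1,\frac12,\frac14$. It never has two consecutive zeros, since they would propagate backwards. Thus $\mu_B/\lambda$ has a positive limit.

Let $k_1$ be the first index of the form $B+7Ji$ with $\mu_{k_1}<B$. Then $k_1\to\infty$, $k_1=\mathcal O_J(\ln\lambda)$ and $W_{k_1}=\mathcal O_J(1)$. The number of left turns before $k_1$ is

$$(1+\mathcal O(1/J))\log_{32}\lambda+\mathcal O_J(1).$$

It remains to count later turns. At a turn $k$, (18) gives

$$|v_{k+1}|\le3\,\mathrm{dist}_I(\xi_{k+1})\le C\sqrt{\Delta_{k+1}}.$$

Thus $W_{k+1}\le C\Delta_{k+1}$, and (8) yields $W_{k+2}\le\rho W_{k+1}$ for a fixed $\rho<1$. After $\mathcal O_J(\ln k_1)$ further turns, we therefore have $W_k\le k_1^{-6}$. We also have $W_k\le(k_1/k)^6W_{k_1}$ by (8). The total distance travelled afterwards is at most

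$$C_J\sum_{k\ge1}\min\{k_1^{-3},(k_1/k)^3\}=\mathcal O_J(1/k_1).$$

For large $\lambda$, this is less than $1$. Consecutive turns occur on opposite sides of $I$, so at most one more turn is possible.

There are thus $\mathcal O_J(\ln\ln\lambda)$ turns after $k_1$. Letting $\lambda\to\infty$ and then $J\to\infty$ proves (19), since $|n_m^+-n_m^-|\le1$.

**Step 4: Conclusion.** Let $\eta(m)$ be the supremum of $|n_m^\pm(\lambda)/\log_{32}\lambda-1|$ over both signs and over $\lambda\in[m^3,m^4]$. By (19), $\eta(m)\to0$. Set

$$\epsilon(m):=10\eta(m)+(\ln m)^{-1/2}.$$

For large $m$, we have $\epsilon\le\frac12$ and $(3+2\epsilon)(1-\eta)>(3+\epsilon)(1+\eta)$. Each of $n_m^-$ and $n_m^+$ therefore takes different values at the two endpoints of $\Lambda_m$. By Step 1, this interval contains a point with $\xi_m>10$ and a point with $v_m=0>v_{m-1}$. Step 2 applies to the latter. ∎
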